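# On Inverse Entailment without a Term Size Bound for Single-Track Mutual Recursion and for Bounded Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furukawa and Ozaki gave an algorithm for computing a finite set of maximally specific hypotheses (MaxSHs) for linear mutual recursion. It assumes a bound on resolution steps, a bound on term size, and an example of the target predicate. We show that it is not both sound and complete even under these assumptions, and we replace it by an algorithm which needs fewer of them. As in their work, background knowledge is a definite program, the example is a ground atom, and a hypothesis is one definite clause. First, we remove both bounds for *single-track* background knowledge, in which each predicate calls the target through at most one sequence of linear clauses. For an example of the target predicate, the linear hypotheses then have MaxSHs exactly when the least model of the background is finite, and the algorithm computes them. Second, for arbitrary definite background knowledge, arbitrary recursion and any target predicate, we keep only a bound $h$ on proof length. The existence of MaxSHs is then decidable (coNP-complete for unary $h$), and the algorithm computes them whenever they exist. In the first setting we also show that doubly exponential output is unavoidable, and that each basic relaxation of the single-track condition makes soundness undecidable.

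## 1 Introduction

Inverse entailment [12] searches for hypotheses among the clauses subsuming one bottom clause. Yamamoto [19] showed that this misses hypotheses which must be used several times to prove the example. Muggleton [13] enlarged the bottom clause, at the cost of soundness. Furukawa [4], and then Furukawa and Ozaki [5], sought to keep both properties. The algorithm *AIELMR* of [5] takes least generalizations of two bottom clauses. Its Theorem 1 asserts soundness and completeness for linear mutual recursion, under bounds on resolution steps and term size.

Later methods are complete for much larger classes. They include CF-induction [8], connected theories [9], and their forms based on inverse subsumption [18, 20]. For each correct hypothesis they guarantee that some choice of an intermediate theory leads to it. With function symbols there are infinitely many choices, and these theorems do not say when the choices made so far suffice. Finite constructions are known in function-free settings [1, 14], and when the admissible terms are supplied in advance [7].

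In this paper we derive the necessary bounds from the learning problem. The results are as follows.

1. For single-track background knowledge with a finite least model and an example of the target predicate, we compute the MaxSHs with no bound on proofs or terms (Theorem 1). This covers linear hypotheses and a class of non-linear ones. Finiteness of the model is necessary. If we allow infinite bottom clauses, the linear case extends to infinite regular relations that do not depend on the target (Theorem 2).
2. For arbitrary definite background knowledge and proofs of length at most $h$, we decide whether MaxSHs exist and compute them if so (Theorem 3). Neither linearity nor an example of the target predicate is required. If a term bound is also given, we always obtain a finite sound and complete set, which repairs and extends the theorem of [5].
3. Allowing a second calling clause, a background call from the target predicate, a non-linear calling clause, or two unrestricted recursive literals in the hypothesis makes soundness undecidable (Theorem 4). The doubly exponential output bound of Theorem 1 cannot be reduced to a single exponential (Proposition 1).

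Several ingredients come from earlier work. Generalizing the ground instances used in a proof is the idea of [5], and related constructions appear in [1, 7, 14]. Our ground clauses form connected theories in the sense of [9]. The closest predecessor of Theorem 1 is Schmidt-Schauss's decision procedure for implication by a two-literal clause [17]. We need a bound that holds for all hypotheses at once and survives additional body literals. Ground end points matter here, since one binary clause with a non-ground goal and fact is already undecidable [2, 6]. Bounding terms by unifying a proof skeleton is a method of Krajíček and Pudlák [10].

## 2 Preliminaries

**Logical setting.** We fix a finite signature containing a constant $c$. The background knowledge $B$ is a finite definite program with least Herbrand model $M(B)$. The example $E$ is a ground atom with $B\not\models E$. A **hypothesis** is a definite clause whose head has the target predicate $p$. As in [5], the setting is **normal** if $E$ is a $p$-atom, and negative examples are not considered.

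The **size** $\|\cdot\|$ of an expression is its number of symbol occurrences. Its **depth** is the largest number of function symbols, including constants, on one branch. The **width** of an atom is the number of distinct terms occurring in it. There are finitely many ground atoms of any given width.

**Definition 1.** *A **proof** of a ground atom from a program is a finite sequence of ground atoms ending in that atom, each of which is the head of a ground instance of a program clause whose body atoms occur earlier. A hypothesis $H$ is **sound** if $E$ has a proof from $B\cup\{H\}$, that is, if $B\wedge H\models E$. It is **$h$-sound** if there is such a proof of length at most $h$.*

Repetitions can be deleted from a proof. An SLD-refutation with $h$ steps gives a proof of length at most $h$.

A clause $H$ **subsumes** $S$ if a substitution maps the head of $H$ to that of $S$ and the body of $H$ into that of $S$. In this case every proof from $B\cup\{S\}$ is a proof from $B\cup\{H\}$, and $H$ is no deeper than $S$.

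**Definition 2.** *Let $\mathcal S$ be a set of sound hypotheses. A **basis** for $\mathcal S$ is a finite set of sound hypotheses such that every member of $\mathcal S$ subsumes one of them. A basis is called the **MaxSHs** for $\mathcal S$ if it is contained in $\mathcal S$ and none of its members subsumes another.*

The MaxSHs consist of the maximally specific members of $\mathcal S$, one from each equivalence class under subsumption. A set of unbounded depth has no basis.

We use two standard facts.

**Least generalization** [16]. Clauses $C_1,\dots,C_k$ with head predicate $p$ have a computable least generalization (lgg). A clause subsumes the lgg iff it subsumes every $C_j$. The lgg has one body literal for each tuple of body literals of $C_1,\dots,C_k$ with a common predicate.

**Unification** [15]. A solvable system $\Gamma$ of equations has an idempotent most general unifier (mgu) $\sigma$, computable in polynomial time as a graph with shared subterms. Every non-variable subterm of a value of $\sigma$ has the form $u\sigma$, where $u$ is a non-variable subterm of $\Gamma$.

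## 3 Model Constraining Clauses

In this section we define single-track background knowledge and show that its proofs need only atoms of bounded width.

**Definition 3.** *The **dependent** predicates form the least set which contains $p$ and contains the head predicate of every clause of $B$ with a dependent body literal. The others are **side** predicates. A clause is a **calling clause** if it has a dependent body literal. $B$ is **single-track** if $p$ has no calling clause, every other predicate has at most one, and each calling clause has exactly one dependent body literal.*

There is no restriction on clauses without dependent body literals. In particular, side predicates may be recursive.

Let $B$ be single-track and let $r\ne p$ be dependent. Start from the calling clause of $r$ and repeatedly unfold its dependent literal with the next calling clause. Since $r$ depends on $p$ and there is never a choice, we reach a clause
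$$K_r:\quad r(\dots)\leftarrow p(\dots),\ \text{side literals},$$
unless a unification fails, in which case $K_r$ does not exist. Following [5], we call $K_r$ a **model constraining clause** (MCC). We also count $K_p: p(\mathbf X)\leftarrow p(\mathbf X)$ as an MCC, so that self recursion needs no separate treatment. Put $D=M(B)$, and let $B^*$ consist of the facts $D$ and the MCCs.

**Lemma 1.** *If $B$ is single-track, then $M(B\cup\{H\})=M(B^*\cup\{H\})$ for every hypothesis $H$.*

**Proof** $B$ entails $B^*$, which gives one inclusion. For the other, use induction on proofs from $B\cup\{H\}$. A side atom, or a $p$-atom derived by a clause of $B$, lies in $D$. For any other atom derived by a clause of $B$, follow the calling clauses used to derive it. If they end at a non-calling clause before reaching $p$, the atom lies in $D$. Otherwise it is the head of an instance of an MCC whose side literals lie in $D$ and whose $p$-literal was derived earlier. □

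**Definition 4.** *A dependent predicate $r$ is **safe** if $K_r$ does not exist, or if every variable of its $p$-literal occurs in its head or in a side literal. A dependent body literal of a hypothesis is **closed** if its predicate is safe and all its variables occur in side literals of the hypothesis. Otherwise it is **open**. A hypothesis is **linear** if it has at most one dependent body literal, and **quasi-linear** if it has at most one open literal.*

The predicate $p$ is always safe, and every linear hypothesis is quasi-linear. The doubly recursive Fibonacci clause, written with side predicates for successor and addition, is also quasi-linear.

**Definition 5.** *Let $H$ have head $\alpha$ and a distinguished dependent body literal $\beta$ with predicate $q$. Let $K=K_q$ have head $\gamma$ and $p$-literal $\delta$. Take variable-disjoint copies $H_0,\dots,H_m$ of $H$ and $K^1,\dots,K^m$ of $K$, and index their literals accordingly. A **chain** from $G$ to $F$ is a ground substitution $\theta$ for these copies which satisfies $\alpha_0\theta=G$ and $\beta_m\theta=F$ and solves*
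$$\Gamma=\{\beta_{i-1}=\gamma_i,\ \ \delta_i=\alpha_i\ :\ 1\le i\le m\}.$$

If $K_q$ does not exist, only $m=0$ is allowed. The next bound depends neither on $H$ nor on $m$.

**Lemma 2.** *Let $\approx$ be a congruence on ground terms with $\kappa$ classes, in which each term occurring in $G$ or $F$ is alone in its class. For every chain $\theta$ from $G$ to $F$ there is a chain $\theta'$ from $G$ to $F$, on the same copies, such that*

1. *$x\theta'\approx x\theta$ for every variable $x$, and*
2. *all atoms $\gamma_i\theta'$ and $\delta_i\theta'$ have width at most $\|G\|+\|F\|+\|K\|+\kappa$.*

**Proof** Choose a set $V$ of class representatives which is closed under subterms. It can be built by repeatedly adding a term whose arguments are already in $V$ and whose class is not yet represented.

Let $\sigma$ be an idempotent mgu of $\Gamma$, so that $\theta=\sigma\theta$. Let $\rho$ send each variable $x$ to the representative of $x\theta$, and put $\theta'=\sigma\rho$. Then $\theta'$ solves $\Gamma$, and (1) holds because $\approx$ is a congruence. The arguments of $G$ and $F$ are alone in their classes, so $\alpha_0\theta'=G$ and $\beta_m\theta'=F$.

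For (2), write $\Gamma[j,k]$ for the equations with index $j<i\le k$. Fix $i$. Let $\sigma_1$ and $\sigma_2$ be mgus of $\Gamma[0,i-1]$ and $\Gamma[i,m]$. These two systems share no variables with each other or with $K^i$. Put
$$\beta^*=\beta_{i-1}\sigma_1,\qquad \alpha^*=\alpha_i\sigma_2 .$$

Shifting indices by $m-i+1$ turns $\Gamma[0,i-1]$ into $\Gamma[m-i+1,m]$ and $\beta_{i-1}$ into $\beta_m$. The shifted system is solved by $\theta$, which sends $\beta_m$ to $F$. Hence $F$ is an instance of $\beta^*$, and $\|\beta^*\|\le\|F\|$.

Shifting by $-i$ turns $\Gamma[i,m]$ into $\Gamma[0,m-i]$ and $\alpha_i$ into $\alpha_0$. Hence $G$ is an instance of $\alpha^*$, and $\|\alpha^*\|\le\|G\|$.

If $\sigma_3$ is an mgu of $\{\beta^*=\gamma_i,\ \delta_i=\alpha^*\}$, then $\sigma_1\sigma_2\sigma_3$ is an mgu of $\Gamma$. So $\gamma_i\sigma$ and $\delta_i\sigma$ are variants of $\gamma_i\sigma_3$ and $\delta_i\sigma_3$. By the fact on unification, each has at most $\|F\|+\|K\|+\|G\|$ distinct non-variable subterms. Every term in $\gamma_i\theta'$ or $\delta_i\theta'$ is either the $\rho$-instance of such a subterm or a member of $V$. □

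For a finite subterm-closed set $T$ of ground terms, let $\approx_T$ put each member of $T$ in a class of its own and all other terms in one class. This is a congruence with at most $|T|+1$ classes.

When $D$ is finite, let $n$ be the total size of $E$, $D$, the MCCs and the signature. Here a symbol of the signature counts as one plus its arity.

**Lemma 3.** *Let $B$ be single-track, $D$ finite, and the predicate of $E$ safe. If $H$ is sound and quasi-linear, then $E$ has a proof from $B^*\cup\{H\}$ whose atoms have width at most $4n^3$. If $H$ is linear and the setting is normal, width $2n$ suffices.*

**Proof** Let $P=B^*\cup\{H\}$. The *rank* of an atom of $M(P)$ is the first stage at which forward chaining from $D$ produces it. All side atoms of $M(P)$ lie in $D$. Call an atom *good* if it has a proof from $P$ with all widths at most $4n^3$.

[Sizes] The set $D$ is closed under the MCCs and $E\notin D$. So some instance of $H$ has its body in $D$, and every body literal of $H$ has size at most $n$.

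Consider a ground instance of $H$ or of an MCC whose side literals lie in $D$. The variables of its side literals take values occurring in $D$. Hence closed literals of $H$ have instances of size at most $n^2$. Likewise, if the head of such an MCC instance has a safe predicate and size at most $n^2$, then its $p$-literal has size at most $n^3$. This gives:

(∗) If all $p$-atoms of rank at most $k$ and size at most $n^3$ are good, then so are all atoms with a safe predicate, rank at most $k$ and size at most $n^2$.

[Induction] We show by induction on rank that every $p$-atom $G\in M(P)$ of size at most $n^3$ is good. This is clear for $G\in D$. Otherwise $G$ is the head of an instance of $H$ whose body has smaller rank. If $H$ has no open literal, (∗) finishes the step.

Suppose that $\beta$ is the open literal, with predicate $q$. If its instance is not in $D$, it is the head of an instance of $K_q$ whose side literals lie in $D$ and whose $p$-literal has no greater rank. That $p$-literal is outside $D$, since $D$ is closed under $K_q$. It is therefore the head of another instance of $H$ with a body of smaller rank. Continuing, we obtain a chain $\theta$ from $G$ to some $F\in D$. All its side literals lie in $D$. All its closed literals have smaller rank than $G$, so they are good by (∗).

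Apply Lemma 2 with $\approx_T$, where $T$ is the set of terms occurring in $D$ or $G$. Variables of side literals have values in $T$, so they keep their values. Thus the side and closed literals are the same under $\theta'$ as under $\theta$. List the side atoms and the proofs of the closed atoms, followed by
$$F,\ \alpha_m\theta',\ \beta_{m-1}\theta',\ \dots,\ \beta_0\theta',\ \alpha_0\theta'=G.$$
This is a proof. The intermediate atoms of the chain have width at most $n^3+n+(n^3+n)\le4n^3$, so $G$ is good. By (∗), $E$ is good.

In the linear normal case, a hypothesis without dependent body literals derives $E$ directly from $D$. Otherwise we use one chain, with $G=E$ and the only dependent literal as $\beta$. Then $\|E\|+\|F\|+\|K\|\le n$ and $\kappa\le n$. □

## 4 A Complete Algorithm for Computing MaxSHs

### 4.1 Linear and quasi-linear cases

The algorithm takes a program $B$, a width $W$ and a length $h$, which may be $\infty$. It performs no entailment tests.

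**Algorithm** *MaxIE*$(B,W,h)$

1. Enumerate all sequences $\pi=(A_1,\dots,A_m)$ of distinct ground atoms of width at most $W$, with $A_m=E$ and $m\le h$. Call $j$ a *gap* if $A_j$ is not the head of a ground instance of a clause of $B$ with body in $\{A_1,\dots,A_{j-1}\}$.
2. For each $\pi$ whose gaps all hold $p$-atoms, add to a list the clause
$$S_\pi=lgg\,\{A_j\leftarrow A_1,\dots,A_{j-1}\ :\ j\text{ is a gap}\}.$$
3. For quasi-linear hypotheses, replace $S_\pi$ by its subclauses consisting of the head, all side and closed literals, and at most one open literal. For linear hypotheses, keep the head, all side literals, and at most one dependent literal. For unrestricted hypotheses, skip this step.
4. While some entry of the list subsumes another entry, delete the former. Return the list.

Every sequence has a gap, because $B\not\models E$.

**Lemma 4.** *For each $\pi$ accepted in Step 2, $\pi$ is a proof from $B\cup\{S_\pi\}$. Conversely, if a sequence $\pi$ of Step 1 is a proof from $B\cup\{H\}$, then it is accepted and $H$ subsumes $S_\pi$.*

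**Proof** $S_\pi$ subsumes the ground clause of each gap, so it justifies that step. Conversely, each gap must be justified by $H$. So each gap holds a $p$-atom and $H$ subsumes its clause. Hence $H$ subsumes the lgg. □

*Example 1.* Let $B=\{even(0).\ \ even(s(X))\leftarrow odd(X).\}$ and $E=odd(s^5(0))$, as in [5]. The head of a sound hypothesis must generalize $E$, and its body literals must generalize $even(0)$. The clause $odd(s^j(X))\leftarrow even(X)$ is sound iff $j+1$ divides 6. The MaxSHs for linear hypotheses are therefore
$$odd(s^5(0))\leftarrow even(0),\qquad odd(s^j(X))\leftarrow even(X)\quad(j=0,1,2).$$

*Example 2.* This example shows that two bottom clauses do not suffice. Let $E=p(3)$ and
$$B=\{q(0).\ \ q(X)\leftarrow p(X).\ \ e(1,0).\ e(2,1).\ e(3,2).\ \ u(1).\ u(3).\ \ v(2).\ v(3).\}.$$
The hypothesis $H: p(X)\leftarrow e(X,Y),q(Y)$ is sound, and each of its proofs contains $p(1)$ and $p(2)$. Choose modes and bounds which admit $H$ and put all the facts into the bottom clause. Then $H$ does not subsume the bottom clause.

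Every other output $S$ of *AIELMR* is the lgg of two ground clauses with heads $p(3)$ and $p(t)$, whose side literals are the side facts of $B$. If $H$ subsumes $S$, then $t\in\{1,2,3\}$.

- If $t=3$, the head of $S$ is $p(3)$, so $S$ cannot derive $p(2)$.
- If $t=1$, then $S$ has a head $p(X)$ and the literal $u(X)$, so it cannot derive $p(2)$.
- If $t=2$, then $S$ has a head $p(X)$ and the literal $v(X)$, so it cannot derive $p(1)$.

A proof using $S$ would be a proof using $H$, so $S$ is unsound in each case. Thus Theorem 1 of [5] fails as stated. Its proof absorbs the middle uses of $H$ into a reduced MCC, but these uses need not be instances of the lgg. *MaxIE* generalizes all three uses.

**Theorem 1.** *Let $B$ be single-track and let the predicate of $E$ be safe, as it is in the normal setting. Let $\mathcal S$ be the set of sound linear hypotheses, or the set of sound quasi-linear hypotheses.*

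1. *If $M(B)$ is finite, then MaxIE$(B^*,4n^3,\infty)$, with the corresponding form of Step 3, returns the MaxSHs for $\mathcal S$. The output has size at most $2^{2^{\mathrm{poly}(n)}}$. For linear hypotheses in the normal setting, $2n$ may replace $4n^3$.*
2. *If $M(B)$ is infinite and $\mathcal S$ is non-empty, as it is in the normal setting, then $\mathcal S$ has no basis.*

**Proof**

[Termination] A finite $M(B)$ is computed by forward chaining, so $B^*$ and $n$ are computable. An atom of width at most $4n^3$ is described by a list of symbols with pointers to their arguments. So the number $U$ of such atoms is $2^{\mathrm{poly}(n)}$, and each has size $2^{\mathrm{poly}(n)}$. There are at most $U^U$ sequences. Each $S_\pi$ has at most $U^U$ body literals, each generalizing one of these atoms. This gives termination and the size bound.

[Soundness] By Lemmas 1 and 4, every $S_\pi$ is sound. The clauses of Step 3 subsume $S_\pi$, so they are sound. They keep all its side literals, so closed literals remain closed and the clauses belong to $\mathcal S$.

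[Completeness] Let $H\in\mathcal S$. By Lemmas 3 and 4, $H\theta\subseteq S_\pi$ for some $\theta$ and some accepted $\pi$. Substitution takes side literals to side literals and closed literals to closed literals. So $H\theta$ is contained in one of the subclauses of Step 3. Step 4 preserves completeness by transitivity, and afterwards no member subsumes another.

[Necessity] Let $\alpha$ be the head of a sound hypothesis. For every $A\in M(B)$, the clause $\alpha\leftarrow A$ is sound and linear. If $M(B)$ is infinite, these clauses have unbounded depth. □

### 4.2 Extension to infinite regular relations

Part 2 of Theorem 1 rules out a basis as soon as $B$ defines an infinite type, such as the natural numbers. However, the unrestricted bottom clause of [12] may itself be infinite. We show that finitely many infinite clauses can suffice.

Call the side predicates **regular** if there is a congruence of finite index such that the truth of a side atom in $D$ depends only on the classes of its arguments. We assume it is given as a finite tree automaton with truth tables. Examples are finite relations, the types of numerals and lists, and parity. Let $D_s$ be the set of side atoms in $D$.

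**Theorem 2.** *Let $B$ be single-track with regular side predicates, and let the setting be normal. Suppose that $D$ has finitely many dependent atoms, which are given. Then one can compute finitely many finite lists of ground clauses of the form $A\leftarrow Q,D_s$ or $E\leftarrow D_s$ with the following property. A linear hypothesis is sound iff it subsumes all clauses of one list, that is, their lgg. This test is decidable.*

**Proof** Let $\kappa$ be the index of the congruence. Let $n'$ be the total size of $E$, the dependent atoms of $D$ and the MCCs. Intersect the congruence with $\approx_T$, where $T$ consists of the terms occurring in $E$ or in those atoms. The new index is at most $\kappa n'$.

Take the one-element list $E\leftarrow D_s$. Take also every list $(A_i\leftarrow Q_i,D_s)_{0\le i\le m}$ such that:

- the $A_i$ are distinct $p$-atoms and $A_0=E$;
- the $Q_i$ have a common dependent predicate $q$, and $Q_m\in D$;
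- for $i\ge1$, some ground instance of $K_q$ has head $Q_{i-1}$, $p$-literal $A_i$, and side literals in $D_s$;
- all $A_i$ and $Q_i$ have width at most $n'+\kappa n'$.

The third condition is decidable: after matching, the remaining variables need only range over class representatives. Subsumption of $A\leftarrow Q,D_s$ and of $E\leftarrow D_s$ is decidable for the same reason.

[Soundness] A hypothesis subsuming all clauses of a list derives $A_m,\dots,A_0=E$ in turn, with the help of $B$.

[Completeness] A sound hypothesis without dependent body literals subsumes $E\leftarrow D_s$. Any other sound linear hypothesis has a chain from $E$ to an atom of $D$ with side literals in $D_s$, constructed as in Lemma 3. Lemma 2 gives a chain of the required width, and by its part (1) the side literals remain true. Put $A_i=\alpha_i\theta'$ and $Q_i=\beta_i\theta'$. Cutting out the segments between repeated $A_i$ gives one of our lists. □

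### 4.3 Extension to arbitrary recursion with bounded proofs

Now $B$ is any definite program, $E$ is any ground atom, and hypotheses are unrestricted. We keep only a bound $h\ge1$ on proof length.

*Example 3.* Let $E=goal$ and $B=\{goal\leftarrow p(X),p(f(X))\}$. Every fact $p(f^k(Z))$ is 3-sound, so the 3-sound hypotheses have no basis. Now add $p(f(g(Y)))$ to the body and take $h=4$. A sound hypothesis must be a fact $p(t)$, because $M(B)$ is empty. If $t=f(g(\dots))$, the first two calls force $X$ to begin with both $f$ and $g$. So $t$ is $Z$ or $f(Z)$, and the MaxSHs are $\{p(f(Z))\}$, although all three calls are non-ground.

The next lemma separates these two situations. A **path** is a word of letters $(f,j)$, where $1\le j\le\mathrm{arity}(f)$. Every term **carries** the empty path. A term carries $(f,j)w$ if its root is $f$ and its $j$-th argument carries $w$. Two paths **clash** if their first differing letters have different function symbols. A finite set of paths is carried by one ground term iff no two of them clash. Indeed, in that case they assign at most one symbol to each position, and the unused arguments can be filled with $c$.

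**Lemma 5.** *Let $t_1,\dots,t_k$ be terms of depth at most $d$, where $d\ge1$, possibly sharing variables. Suppose that for some $\theta$ all $t_i\theta$ carry a common path of length $3d$. Then for every $\ell$ there is a ground $\theta'$ such that all $t_i\theta'$ carry a common path of length $\ell$.*

**Proof** Let $w=w_1\cdots w_{3d}$ be the path. The existence of $\theta$ is equivalent to the following condition.

(†) Following $w$ in $t_i$ reaches a variable $x_i$ after $o_i\le d$ letters. Whenever $x_i=x_j$, the suffixes $w_{o_i+1}w_{o_i+2}\cdots$ and $w_{o_j+1}w_{o_j+2}\cdots$ do not clash.

We extend $w$ to an infinite word while preserving (†). Consider a pair with $x_i=x_j$ and $\tau=o_j-o_i>0$. If the two suffixes already differ within their common length, no extension makes them clash. Otherwise call the pair *pending*. Then $w_y=w_{y+\tau}$ for $o_i<y\le3d-\tau$. In particular, $w_{d+1}\cdots w_{3d}$ has length $2d$ and period $\tau\le d$.

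By the theorem of Fine and Wilf [3], a word with periods $\tau,\tau'$ and length at least $\tau+\tau'-\gcd(\tau,\tau')$ has period $\gcd(\tau,\tau')$. Applying it repeatedly, we see that $w_{d+1}\cdots w_{3d}$ has period $g$, the greatest common divisor of all pending $\tau$. If no pair is pending, put $g=1$.

Define $w_y=w_{y-g}$ for $y>3d$. For a pending pair, $w_y=w_{y+\tau}$ now holds also for $y>3d-\tau$, because then $y>d$ and $g$ divides $\tau$. So its two infinite suffixes are equal, and (†) is preserved.

For $\ell\ge d$, let $x\theta'$ be a ground term carrying $w_{o_i+1}\cdots w_\ell$ for all $i$ with $x_i=x$. Then every $t_i\theta'$ carries $w_1\cdots w_\ell$. □

Let $b$ bound the sizes of the clauses of $B$, and let $a\ge2$ bound all arities. Put
$$d=hb+\|E\|,\qquad W_N=h\,a^{N+1}+1 .$$

**Theorem 3.** *Let $B$ be any definite program, $E$ a ground atom with $B\not\models E$, and $p$ any target predicate.*

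1. *For every $N\ge d$, MaxIE$(B,W_N,h)$ without Step 3 returns $h$-sound clauses which form a basis for the $h$-sound hypotheses of depth at most $N$.*
2. *The set of all $h$-sound hypotheses has a basis iff all its members have depth at most $3d$. In that case MaxIE$(B,W_{3d},h)$ without Step 3 returns its MaxSHs.*
3. *Deciding whether this basis exists is coNP-complete when $h$ is written in unary.*

**Proof**

[Part 1] The outputs are $h$-sound by Lemma 4. Let $H$ have depth at most $N$, and let $A_1,\dots,A_m$ be a proof of $E$ from $B\cup\{H\}$ with $m\le h$. Let $T$ be the set of terms occurring in these atoms at nesting level at most $N$, where arguments have level 1. Then $|T|\le ha^{N+1}$. For a ground term $t=f(t_1,\dots,t_k)$, define
$$\varphi(t)=\begin{cases}f(\varphi(t_1),\dots,\varphi(t_k))&\text{if }t\in T,\\ c&\text{otherwise.}\end{cases}$$
Apply $\varphi$ to atoms argumentwise.

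If $L$ has depth at most $N$ and $L\theta=A_j$, then $u\theta\in T$ for every non-variable subterm $u$ of $L$. By induction on subterms, $\varphi(L\theta)=L(\varphi\circ\theta)$. This applies to $E$ and to every literal of $B$ or $H$ used in the proof. So $\varphi(A_1),\dots,\varphi(A_m)$ is again a proof of $E$. Its terms lie in $\varphi(T)\cup\{c\}$, so its widths are at most $W_N$. After deleting repetitions, Lemma 4 shows that $H$ subsumes an output.

[Part 2] A *skeleton* is a list $Z_1,\dots,Z_m$ of atoms, with $m\le h$, whose arguments are distinct fresh variables. Each index is labelled in one of two ways. Either it is a *hypothesis step*, and $Z_j$ is a $p$-atom, or it carries a fresh copy of a clause of $B$ together with an earlier index for each body literal. The equations of the skeleton identify $Z_m$ with $E$, and the heads and body literals of these copies with the corresponding $Z_j$. They contain at most $d$ non-variable subterms. So if they have an mgu $\sigma$, each $Z_j\sigma$ has depth at most $d$.

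A *witness* consists of the following data:

- a skeleton with an mgu $\sigma$;
- an index $j^*$ for each hypothesis step $j$, such that either always $j^*=j$ or always $j^*<j$, and all $Z_{j^*}$ have the same predicate;
- an argument position, which selects a term $t_j$ from each $Z_{j^*}\sigma$;
- a path of length $3d$ which is carried by all $t_j\theta$ for some $\theta$.

Suppose that an $h$-sound $H$ has depth greater than $3d$. Some argument of some literal $L$ of $H$ then carries a path of length $3d$. Take the skeleton of a proof of length at most $h$, and let $j^*$ be the index of the instance of $L$ used at step $j$. The proof is an instance of $(Z_j\sigma)_j$, so we have a witness.

Conversely, take a witness and any $\ell$. Lemma 5 gives a ground $\theta'$ and a path of length $\ell$ carried by all $t_j\theta'$. Let $L'$ be the most general atom with the predicate of the $Z_{j^*}$ whose selected argument carries this path. Let $H'$ be the fact $L'$ if $j^*=j$, and let it be $p(\mathbf X)\leftarrow L'$ with fresh variables $\mathbf X$ if $j^*<j$. Extend $\theta'$ to all variables. Then $(Z_j\sigma\theta')_j$ is a proof from $B\cup\{H'\}$. So $H'$ is $h$-sound and has depth at least $\ell$.

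Thus one hypothesis of depth greater than $3d$ implies unbounded depth, and then there is no basis. Otherwise Part 1 applies with $N=3d$, and Step 4 makes the basis the MaxSHs.

[Part 3] By Part 2, there is no basis iff there is a witness. A witness has polynomial size. It is checked in polynomial time by computing $\sigma$ as a graph and testing (†). So existence of a basis is in coNP.

For hardness, take a graph. Let $B$ contain the six facts $edge(i,j)$ with distinct $i,j\in\{1,2,3\}$, and the clause
$$goal\leftarrow p(Y),\ \{edge(X_u,X_v): uv\text{ is an edge}\}.$$
Let $E=goal$ and $h=8$, and put a unary symbol $f$ in the signature. If the graph is 3-colourable, all facts $p(f^k(1))$ are 8-sound and there is no basis. Otherwise no hypothesis is sound, and the empty set is a basis. □

A bound on term size is also a bound on depth. So Part 1 gives a finite sound and complete set under the two bounds of [5], reading their resolution bound as a bound on the steps of a refutation of $E$. Parts 2 and 3 determine exactly when the term bound can be dropped.

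## 5 Limits of the computation of MaxSHs

We first show that the structural conditions of Theorem 1 cannot simply be omitted.

**Theorem 4.** *In each of the following cases, soundness of $H$ is undecidable, even in the normal setting with $M(B)$ finite. Hence in each case no algorithm always returns a basis.*

1. *$H$ is linear, and $B$ is single-track except that one predicate other than $p$ has two calling clauses.*
2. *$H$ is linear, and $B$ is single-track except that $p$ has one calling clause.*
3. *$H$ is linear, and $B$ is single-track except that one calling clause has two dependent body literals.*
4. *$B$ consists of ground facts, and $H$ has at most two body literals, which may both be open.*

Cases 1 and 2 are variants of an undecidability result in [17], and we give a direct reduction. Cases 3 and 4 are consequences of [11].

**Proof** A basis would decide soundness by finitely many subsumption tests, so it suffices to prove undecidability.

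[Cases 1 and 2] Consider a nondeterministic machine which works on two stacks alternately, pushing or popping one symbol at each step. It starts in state $z_0$ and accepts in state $z_f\ne z_0$, with both stacks empty at both times.

Acceptance is undecidable. Two consecutive steps can push on both stacks, pop from both, or pop from one and push on the other. The machine can therefore push a guessed number of blanks on both stacks, and then simulate a Turing machine on this tape, keeping the scanned symbol in its state. If the Turing machine halts, it moves back to the middle and empties both stacks.

Let $B$ contain the transition tables $push$ and $pop$ as ground facts, the fact $q(z_f,nil,nil)$, and the clauses
$$\begin{aligned}
q(Z,L,R)&\leftarrow push(Z,A,Z'),\ p(Z',R,cons(A,L)),\\
q(Z,cons(A,L),R)&\leftarrow pop(Z,A,Z'),\ p(Z',R,L).
\end{aligned}$$
Let $E=p(z_0,nil,nil)$. Then $M(B)$ consists of the facts, and $p(Z,L,R)\leftarrow q(Z,L,R)$ is sound iff the machine accepts. This proves Case 1.

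For Case 2, rename $q$ to $p$, remove the second clause from $B$ and take it as $H$. The first clause does not apply to the fact $p(z_f,nil,nil)$, so $M(B)$ again consists of the facts.

[Cases 3 and 4] Marcinkowski and Pacholski [11] proved that it is undecidable whether a Horn clause $A_0\leftarrow A_1,A_2$ implies a Horn clause $G\leftarrow F_1,\dots,F_k$. Replace the variables of the latter by new constants, and discard the trivial instances in which $G$ is some $F_i$. Regard the predicate symbols as function symbols, and put $E=p(G)$.

For Case 4, take the facts $p(F_i)$ and $H: p(A_0)\leftarrow p(A_1),p(A_2)$. For Case 3, take the facts $q(F_i)$, the background clause $q(A_0)\leftarrow p(A_1),p(A_2)$, and $H: p(X)\leftarrow q(X)$. In both cases $H$ is sound iff the implication holds. □

Finally, the large output in Theorem 1 is inherent in the problem.

**Proposition 1.** *For every $k\ge2$ there is a function-free single-track problem in the normal setting, with $n=O(k)$, for which every basis for the sound linear hypotheses has at least $(2^k-2)!$ members. Moreover, some member is not equivalent to any lgg of fewer than $2^k-1$ ground clauses whose bodies contain the side facts.*

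**Proof** Use the constants $0,1$, and let $p,q$ have arity $k$. Let $B$ contain $q(0,\dots,0)$, the clause $q(\mathbf X)\leftarrow p(\mathbf X)$, the truth table of $nand$, and $one(1)$. Let $E=p(1,\dots,1)$. By writing down a circuit, we can define any Boolean relation by side literals with auxiliary variables.

There are $(2^k-2)!$ orderings $\lambda=(v_0,\dots,v_m)$ of $\{0,1\}^k$ from $(0,\dots,0)$ to $(1,\dots,1)$, where $m=2^k-1$. For each, let $H_\lambda$ be $p(\mathbf X)\leftarrow\psi_\lambda(\mathbf X,\mathbf Y),q(\mathbf Y)$, where $\psi_\lambda$ defines the pairs $(v_i,v_{i-1})$. This hypothesis is sound and linear. In any proof of $E$ using it, the $p$-atoms first appear in the order $p(v_1),\dots,p(v_m)$.

If $H_\lambda$ subsumes a sound $S$, a proof using $S$ is a proof using $H_\lambda$, and so it determines $\lambda$. Hence different orderings need different members of the basis.

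Suppose that such an $S$ is equivalent to the lgg of ground clauses whose bodies contain the side facts. Let $R$ be the set of their head tuples, and let the side literals $\psi_R$ define $R$. The clause $p(\mathbf X)\leftarrow\psi_R(\mathbf X)$ subsumes each of the ground clauses, so it subsumes $S$. Thus $S$ derives only $p$-atoms with arguments in $R$. It must derive $p(v_1),\dots,p(v_m)$, so $|R|\ge2^k-1$. □

## 6 Conclusion

We gave an algorithm which computes MaxSHs by generalizing all uses of a hypothesis in a proof. For single-track background knowledge with a finite least model, in the normal setting, it needs no bound on proofs or terms for linear and quasi-linear hypotheses. For arbitrary definite background knowledge it needs only a bound on proof length, and we can decide whether finite MaxSHs exist under that bound. Theorem 4 shows that the bound on proofs cannot be removed in general.

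The algorithm is an exhaustive enumeration, and by Proposition 1 no method can list the MaxSHs efficiently in the worst case. Generating only those members which are consistent with given negative examples remains for future work.
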